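# Periodic Phase Retrieval of Almost All Binary Signals: Uniqueness, Stability and Box Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two binary signals of length $N$ can have the same $N$-point Fourier magnitudes without being related by a symmetry. We prove that this is exceptional for every large $N$. A random binary signal with independent entries, of density bounded away from $0$ and $1$, is determined by these magnitudes up to shift, reflection and complementation, with probability at least $1-C\exp(-c\sqrt N/\log N)$. No oversampling, mask or sparsity is needed, and the power $N^{1/2}$ is optimal for square lengths. With the same probability, recovery is Lipschitz stable against all binary competitors, with a constant independent of $N$. For such signals, rounding a global minimizer of the box-constrained least-squares problem gives a fraction of wrong bits at most proportional to the relative noise. The proof shows that widespread ambiguities would let a random walk store more than $N$ bits of information in a signal of length $N$.

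## 1. Introduction

A diffraction experiment on a periodic object records the magnitudes $|\mathcal Fx|$ of a discrete Fourier transform and loses the phases. In models of identical atoms on a lattice, magnetic domains and bar codes, the unknown $x$ lies in $\{0,1\}^N$. Its magnitudes carry the same information as its periodic autocorrelation, that is, the multiset of cyclic differences between the positions of its ones. The task of recovering $x$ is known as binary phase retrieval, bit retrieval [1], or the beltway problem.

Shifts and reflections preserve all the magnitudes, and exchanging zeros with ones preserves all but the zeroth. These are the *trivial ambiguities*. Patterson [2] constructed many non-trivial ones, called homometric pairs, and Rosenblatt [3] developed their algebraic theory. The basic question is whether they affect a typical signal. Elser and Eisebitt [4] stated the belief that the affected fraction vanishes exponentially in $N$. Assuming that distant signals are rarely confused, they also predicted a bit error rate that decays exponentially in the number of photons per pixel.

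Wong, Lou, Marchesini and Zeng [5] proved that, without noise, the binary constraint can be relaxed to the box $[0,1]^N$ at no loss. For the $N$-point transform they established uniqueness when $x$ has at most three ones or at most three zeros. Their noise estimates concern the autocorrelation, since ambiguities rule out a bound on the signal error that is valid for every $x$.

The stronger results that we know of use more data or sparse signals. Almost every subset of $\mathbb Z_N$ is determined by its third-order correlations [6]. For oversampled magnitudes, Kogler [7] recently proved that almost every binary signal with both end entries equal to one is determined up to reversal. His argument works modulo $4$ inward from the ends of the signal, so it needs exact, aperiodic data. For periodic data, Bendory and Edidin [8] formulated uniqueness conjectures for sparse signals, and Ghosh and Rigollet [9] proved local estimates for collision-free and symmetric sparse signals. Zhang and Zhang [10] obtained global stability for nonnegative signals of bounded dynamic range within a given random support of size $O(\sqrt N)$. To our knowledge, even noiseless uniqueness was open for a uniformly random binary signal.

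This paper makes three contributions, all for densities bounded away from $0$ and $1$.

1. Almost every binary signal is stably determined by its $N$-point magnitudes, with a constant independent of $N$ (Theorem 3.1).
2. The box relaxation is also stable at these signals (Theorem 4.1). In particular, they have no non-trivial ambiguity (Corollary 4.2), and there are $(1+o(1))2^N/(2N)$ distinct diffraction patterns (Corollary 4.3).
3. For these signals we bound the error to the ground truth under deterministic, Gaussian and Poisson noise (Corollaries 5.1 and 5.2).

The noise bounds concern global optimizers. We do not claim an efficient algorithm, and we do not compute the constants.

Section 2 fixes notation and tools. Section 3 states the main theorem and explains its proof. Section 4 treats the box relaxation, uniqueness and images, Section 5 treats noise, and Section 6 concludes. The detailed proofs are in the appendices.

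## 2. Preliminaries

### 2.1. Notations

Indices lie in $\mathbb Z_N$, where $N\ge3$. We fix $p_0\in(0,1/2]$ and let $p\in[p_0,1-p_0]$. Positive constants $c,C,c_0,C_0,\dots$ depend only on $p_0$, and unnumbered ones may change from line to line.

- $\mu$ is the law of a signal with independent Bernoulli$(p)$ entries.
- $(\mathcal Fu)_n=\sum_ju_je^{-2\pi ijn/N}$, and $\hat u=N^{-1/2}\mathcal Fu$ is the unitary transform.
- $\|u\|_q$ is the usual $\ell_q$ norm, and $\|u\|_0$ counts nonzero entries. The averaged versions are
$$\langle u,v\rangle=\frac1N\sum_ju_j\overline{v_j},\qquad \|u\|_{L^q}=N^{-1/q}\|u\|_q.$$
- $G$ is the group of the $2N$ shifts and reflections $(\gamma u)_j=u_{a\pm j}$. The class of trivial ambiguities of $x$ is $[x]=\{\gamma x,\ \mathbf 1-\gamma x:\gamma\in G\}$.
- For binary signals, $d_H(x,y)=\|x-y\|_0/N$ and $d(x,y)=\min_{z\in[x]}d_H(z,y)$.
- The distance between measurements is
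$$\rho(x,y)=\frac1N\Big(\sum_{n\ne0}\big(|\mathcal Fx|_n-|\mathcal Fy|_n\big)^2\Big)^{1/2}.$$

Both $d$ and $\rho$ are pseudometrics that vanish on trivial ambiguities. Parseval's identity gives $\rho(x,y)\le\|x-y\|_{L^2}$. Hence $\rho^2\le d$ on binary signals.

### 2.2. Probabilistic Tools

We use four standard facts; see [11]. Here $\nu$ is any product measure on $\{0,1\}^N$.

- **Bounded differences.** If changing one coordinate changes $\Phi$ by at most $K/N$, then $\nu(|\Phi-\mathbb E\Phi|\ge t)\le2e^{-2t^2N/K^2}$. Also, sets $A,A'$ at $d_H$-distance at least $t$ satisfy
$$\nu(A)\nu(A')\le e^{-t^2N}.\tag{1}$$
- **Talagrand's inequality.** If $\Phi$ is convex and $K$-Lipschitz on $(\mathbb R^N,\|\cdot\|_2)$, then $\nu(|\Phi-\mathbb E\Phi|\ge t)\le Ce^{-ct^2/K^2}$.
- **Rosenthal's inequality.** For independent centered $Z_j$ and $2\le q\le16$,
$$\mathbb E\Big|\sum Z_j\Big|^q\le C\Big(\sum\mathbb E|Z_j|^2\Big)^{q/2}+C\sum\mathbb E|Z_j|^q.$$
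- **Fano's inequality for lists.** If $a$ is uniform on $\mathbb Z_N$ and a set $\mathcal L\subset\mathbb Z_N$ is determined by $W$, then
$$I(a;W)\ge\mathbb P(a\in\mathcal L)\log\frac N{\mathbb E|\mathcal L|}-\log2.\tag{2}$$
This is data processing for the event $\{a\in\mathcal L\}$, under the joint law and under the product of the marginals.

## 3. Stability of Binary Phase Retrieval

**Theorem 3.1.** *There is $c_*=c_*(p_0)>0$ with the following property. For every $N\ge3$ and $p\in[p_0,1-p_0]$, with probability at least $1-C\exp(-c\sqrt N/\log N)$, a signal $x\sim\mu$ satisfies*
$$c_*\,d(x,y)\le\rho(x,y)^2\le d(x,y)\qquad\text{for all }y\in\{0,1\}^N.\tag{3}$$

We call $x$ *stable* if it satisfies (3). The competitor $y$ is arbitrary and may depend on $x$. The zeroth magnitude is not used.

The proof treats near and distant competitors separately.

**Proposition 3.2.** *There are $\varepsilon_0,c_0\in(0,1)$, depending only on $p_0$, such that with probability at least $1-C\exp(-c\sqrt N/\log N)$, a signal $x\sim\mu$ satisfies*
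$$\rho(x,y)^2\ge c_0\,d_H(x,y)\qquad\text{for all binary }y\text{ with }d_H(x,y)\le\varepsilon_0.\tag{4}$$

**Proposition 3.3.** *For every $\varepsilon>0$ there are $\delta>0$ and $N_0$, depending only on $\varepsilon$ and $p_0$, such that for $N\ge N_0$,*
$$\mu\{x:\ \text{some binary }y\text{ has }d(x,y)\ge\varepsilon\text{ and }\rho(x,y)\le\delta\}\le e^{-\delta N}.$$

Applying a trivial ambiguity to $y$ shows that (4) also holds with $d$ in place of $d_H$. Theorem 3.1 follows by taking $\varepsilon=\varepsilon_0$ and $c_*=\min\{c_0,\delta^2\}$, and enlarging $C$ to cover $N<N_0$.

The main work is Proposition 3.3. If it fails, there is a $\mu$-preserving random *jump* that often moves a signal far while barely changing its magnitudes. We run a walk that redraws one bit at a time and jumps at regular intervals, and argue in three steps.

First, ambiguities are fragile. If $y$ is a distant competitor of $x$, then a small random perturbation of $x$ has, with overwhelming probability, no competitor near $y$. So the destination of a jump cannot be predicted, and it contains a component unrelated to the earlier history.

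Second, redrawing a bit adds a shifted copy of this new component to the autocorrelation. Later jumps nearly preserve the copy, and later updates obscure it only as sub-Gaussian noise would. After $tN$ further steps, the signal still carries at least $c/t$ nats of information about the position of that bit.

Third, the integral $\int_0dt/t$ diverges. The final signal would therefore hold more than $N$ bits, which is impossible.

Several ingredients have precedents. Entropy as a measure of what a random walk remembers is classical; see Kaimanovich and Vershik [12]. We extract the new components by an energy increment, as in Frieze and Kannan [13]. The sampling step in Proposition 3.2 is a form of Maurey's empirical method, used for Fourier matrices by Rudelson and Vershynin [14].

## 4. Box Relaxation

By [5, Theorem 4.1], a point of $[0,1]^N$ with the magnitudes of a binary signal is itself binary. That proof rests on the fact that $|\mathcal Fy|$ determines $\sum y_j$ and $\sum y_j^2$. Combining this observation with Theorem 3.1 gives a quantitative form.

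**Theorem 4.1.** *Let $x$ be stable and $y\in[0,1]^N$. Let $y^\sharp$ be obtained by rounding each entry of $y$ to a nearest point of $\{0,1\}$. Then*
$$\|y-y^\sharp\|_1+\min_{z\in[x]}\|y^\sharp-z\|_0\le C\,\big\||\mathcal Fx|-|\mathcal Fy|\big\|_2.$$

Since $\|\mathcal Fx\|_2$ is of order $N$ at these densities, the error per entry is at most a constant times the relative error in the data.

### 4.1. Ambiguities and Uniqueness

**Corollary 4.2.** *Let $p_0N\le k\le(1-p_0)N$. All but a fraction $C\exp(-c\sqrt N/\log N)$ of the binary signals $x$ with $k$ ones have the following property. Every $y\in[0,1]^N$ with $|\mathcal Fy|=|\mathcal Fx|$ is a shift or reflection of $x$ or, only when $k=N/2$, of $\mathbf 1-x$.*

**Corollary 4.3.** *As $x$ ranges over $\{0,1\}^N$, the number of distinct vectors $|\mathcal Fx|$, and hence of periodic autocorrelations, is $(1+o(1))2^N/(2N)$.*

Thus the ambiguous fraction vanishes, as expected in [4]. Its decay is not exponential along all lengths, as an elementary construction in the tradition of [2, 3] shows.

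**Proposition 4.4.** *If $N$ is a sufficiently large square, then with probability at least $\exp(-C\sqrt N\log N)$, a signal $x\sim\mu$ has the same magnitudes as some binary $y\notin[x]$.*

For square $N$, the probability of a non-trivial ambiguity is therefore $\exp(-N^{1/2+o(1)})$.

### 4.2. Extension to Images

**Theorem 4.5.** *Fix a dimension $D$. Theorems 3.1 and 4.1 and Corollary 4.2 hold on $\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_D}$, with $N=N_1\cdots N_D$, the $D$-dimensional Fourier transform, and constants depending on $p_0$ and $D$.*

## 5. Denoising

Let $b=|\mathcal Fx|$. The naïve scheme of [5] fits noisy magnitudes over the box and then rounds. Solved exactly, it approximates the signal itself.

**Corollary 5.1.** *Let $x$ be stable, let $\eta\in\mathbb R^N$ be arbitrary, and let $x^*$ be a global minimizer of $\||\mathcal Fy|-(b+\eta)\|_2$ over $y\in[0,1]^N$. Up to a trivial ambiguity, $(x^*)^\sharp$ has at most $C\|\eta\|_2$ wrong bits.*

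In particular, recovery is exact when $\|\eta\|_\infty\le cN^{-1/2}$. Noise of size $\delta\sqrt N$ per measurement, a fixed fraction of a typical magnitude, corrupts at most $C\delta N$ bits. For comparison, [5] recovers the autocorrelation of every nonzero binary $x$ when $\|\eta\|_\infty<1/(8\|x\|_0)$.

Next suppose that the frequencies $n\ne0$ are observed independently, in one of two models.

- **Poisson noise.** We observe a Poisson count of mean $\lambda b_n^2/N$.
- **Gaussian noise.** We observe $b_n$ plus a centered Gaussian of variance $N/(4\lambda)$.

**Corollary 5.2.** *Let $x$ be stable, $c'=c_*/4$ and $\lambda\ge1/c'$. In either model, every maximum likelihood estimate $x^*\in\{0,1\}^N$ satisfies $d(x,x^*)<e^{1-c'\lambda}$, with probability at least*
$$1-2\exp\big(-c'\lambda\lceil Ne^{1-c'\lambda}\rceil\big).$$
*If $\lambda\ge(1+\log N)/c'$, the conclusion means that $x^*\in[x]$.*

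This proves the exponential decay of the bit error rate predicted in [4], though not the constant predicted there.

## 6. Conclusions

At any density bounded away from $0$ and $1$, almost every binary signal is uniquely and stably determined by its Fourier magnitudes without oversampling. The box relaxation inherits this robustness. It remains open whether the failure probability is exponentially small for prime $N$, what the best stability constant is, and whether recovery is possible in polynomial time.

## Appendix A. Proof of Proposition 3.2

We take $\varepsilon_0$ sufficiently small in terms of $p_0$. Fix $1\le k\le\varepsilon_0N$. A binary signal that differs from $x$ in $k$ places equals $x+h$, where $h\in\{0,\pm1\}^N$ and $\|h\|_0=k$. There are at most $(2eN/k)^k$ such vectors $h$. Put
$$\ell=\log\frac Nk,\qquad\Lambda=\min\Big\{k,\frac N{k\ell^2}\Big\},\qquad r_*^2=\frac{\Lambda k}N,\qquad\beta=\frac{p_0}{16}.$$
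Write $\hat h_n=r_n\omega_n$ with $r_n\ge0$ and $|\omega_n|=1$. Then $\sum r_n^2=k$ and $r_n^2\le k^2/N$. Call $h$ *flat* if $\sum_{r_n\le r_*}r_n^2\ge\beta k$.

**Flat differences are visible.** Fix a flat $h$, and let $J=\{n:r_n\le r_*,\ 2n\ne0\}$. At most two frequencies have $2n=0$, so $\sum_Jr_n^2\ge\beta k/2$. Define
$$q_n=2\operatorname{Re}(\hat x_n\overline{\omega_n})+r_n,\qquad U=\sum_{n\in J}\frac{r_n^2|q_n|}{1+r_n},\qquad V=\Big(\sum_{n\in J}r_n^2(1+2|\hat x_n|)^2\Big)^{1/2}.$$
We have
$$r_n|q_n|=\big||\hat x_n+\hat h_n|^2-|\hat x_n|^2\big|\le\big||\hat x_n+\hat h_n|-|\hat x_n|\big|\,(1+2|\hat x_n|)(1+r_n).$$
The Cauchy–Schwarz inequality therefore gives $U\le V\sqrt N\,\rho(x,x+h)$.

For $n\in J$, the variable $q_n$ has mean $r_n$, variance $2p(1-p)$ and bounded fourth central moment. Hence
$$\mathbb E|q_n|\ge(\mathbb Eq_n^2)^{3/2}(\mathbb Eq_n^4)^{-1/2}\ge c(1+r_n),$$
and $\mathbb EU\ge ck$. Also $\mathbb EV\le C\sqrt k$.

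Both $U$ and $V$ are convex in $x$, with Lipschitz constants at most $2r_*\sqrt k$ and $2r_*$. By Talagrand's inequality, $\rho(x,x+h)^2\ge c_0k/N$ except with probability $Ce^{-cN/\Lambda}$. Now $N/\Lambda=\max\{N/k,k\ell^2\}$ is at least both $\sqrt N$ and $k\ell^2$. Since $\ell$ is large, the union over all flat $h$ has probability at most $Ce^{-c\sqrt N}$.

**Other differences are unlikely to be admissible.** If $\Lambda=k$, every $h$ is flat. Otherwise $\Lambda=e^\ell/\ell^2<k$, so $k\ge\sqrt N/\log N$.

Fix a non-flat $h$ and put $\theta=\Lambda^{-1/4}$. Form $h'$ by keeping each entry of $h$ independently with probability $\theta$ and dividing by $\theta$. Let $\zeta=\widehat{h'}-\hat h$ and $v=k/(\theta N)$. Since $\theta k\ge1$,
$$\mathbb E|\zeta_n|^2\le v,\qquad\mathbb E|\zeta_n|^4\le3v^2+\frac k{\theta^3N^2}\le4v^2.$$
Let $f$ be obtained from $h'$ by discarding the coefficients $\widehat{h'}_n$ of modulus at most $r_*/2$. Then
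$$|\hat f_n-\hat h_n|^2\le r_n^2\mathbf 1_{\{r_n\le r_*\}}+\frac{8|\zeta_n|^2(r_n^2+|\zeta_n|^2)}{r_*^2}.$$
Indeed, a retained coefficient has $r_*^2\le8(r_n^2+|\zeta_n|^2)$, and a discarded one with $r_n>r_*$ has $|\zeta_n|\ge r_*/2$.

The first terms sum to less than $\beta k$. The sum of the second terms has expectation at most $40k\Lambda^{-1/2}$. By Markov's inequality, some outcome satisfies both
$$\|h'\|_0\le2\theta k\qquad\text{and}\qquad\|f-h\|_2^2\le2\beta k.$$

Assign one such $h'$ to each non-flat $h$, and group the vectors $h$ accordingly. Since $\theta(\ell+\log(e/\theta))\to0$ as $\ell\to\infty$, the number of groups is at most
$$(eN/(\theta k))^{2\theta k}\le e^{p_0^2k/4}.$$
Members of a group share the same $f$, so any two differ in at most $8\beta k=p_0k/2$ places.

Fix a representative $h^\circ$ of a group. If $x+h$ is binary for some member $h$, then $x_j+h_j^\circ\notin\{0,1\}$ for at most $p_0k/2$ indices $j$. On the support of $h^\circ$ these $k$ events are independent, each of probability at least $p_0$. Hoeffding's inequality bounds the probability for this group by $e^{-p_0^2k/2}$.

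Thus, except with probability $e^{-p_0^2k/4}\le e^{-c\sqrt N/\log N}$, no non-flat $h$ makes $x+h$ binary. Summing both failure probabilities over $k$ proves the proposition. ∎

## Appendix B. Proof of Proposition 3.3

Capital letters denote standardized signals:
$$X=\frac{x-p\mathbf 1}{\sqrt{p(1-p)}},$$
and likewise for $Y$, $U$, $X'$ and so on. Their entries are bounded. Flipping a bit reverses the sign of the corresponding entry and changes it by at least $2$.

For real vectors, put
$$\kappa(u,v)=\max_{\gamma\in G}|\langle u,\gamma v\rangle|,\qquad B(u,v)=2\operatorname{Re}\big(\hat u\,\overline{\hat v}\big),$$
where products are entrywise. Parseval's identity, applied separately to shifts and to reflections, gives
$$\sum_{\gamma\in G}\langle u,\gamma v\rangle^2=2\|\hat u\hat v\|_{L^2}^2\le2\|\hat u\|_{L^4}^2\|\hat v\|_{L^4}^2,\tag{5}$$
$$\langle B(u,h),B(v,w)\rangle=2\sum_{\gamma\in G}\langle u,\gamma v\rangle\langle h,\gamma w\rangle.\tag{6}$$

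Call $x$ *typical* if it satisfies (4) and
$$\|\hat X\|_{L^{16}}\le C_0,\qquad|\langle X,X\rangle-1|\le N^{-1/4},\qquad\max_{\gamma\ne\mathrm{id}}|\langle X,\gamma X\rangle|\le N^{-1/4}.$$
For a suitable $C_0$, the atypical signals have measure $o(1/N)$. Indeed, $\|\hat X\|_{L^{16}}$ has bounded mean by Rosenthal's inequality, and it is convex and $CN^{-1/16}$-Lipschitz. The other two conditions follow from bounded differences, since each $\gamma\ne\mathrm{id}$ fixes at most two indices.

Typicality is invariant under $G$. A typical signal has $|\hat X_0|\le C_0N^{1/16}$, so its density is $p+o(1)$.

### B.1. Ambiguities are fragile

**Lemma B.1.** *Given $\varepsilon>0$, fix $\tau>0$ sufficiently small in terms of $\varepsilon$ and $p_0$, and let $N$ be sufficiently large in terms of these three. Let $x,y$ be typical, with $d(x,y)\ge\varepsilon$ and $\rho(x,y)\le2\sqrt\tau$. Form $x'$ by redrawing each entry of $x$ from Bernoulli$(p)$, independently with probability $\tau$. Then*
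$$\mathbb P\big(\text{some binary }y'\text{ has }d_H(y,y')\le\varepsilon_0\text{ and }\rho(x',y')\le\tau\big)\le2e^{-\tau^4N}.$$

*Proof.* We show that, with probability at least $1/2$, no binary $y'$ satisfies
$$d_H(y,y')\le\varepsilon_0,\qquad\rho(x',y')\le2\tau.\tag{7}$$
Since $\rho^2\le d_H$, this event is at distance at least $\tau^2$ from the event in the lemma. The lemma then follows from (1). Constants in this proof do not depend on $\varepsilon$ or $\tau$.

*Step 1: a test vector.* After applying an element of $G$ to $y$, we may assume that $\langle X,Y\rangle=\omega\kappa$, where $\kappa=\kappa(X,Y)$ and $\omega\in\{\pm1\}$. Let
$$A=\{j:\omega X_jY_j<0\}.$$
This is the set where $y$ differs from $x$ if $\omega=1$, and from $\mathbf 1-x$ if $\omega=-1$. Thus $|A|\ge\varepsilon N$.

Put $h=X'-X$ and $w=(h+\tau X)\mathbf 1_A$. The entries of $w$ are independent, centered and bounded. On $A$ their variances lie in $[\tau,C\tau]$. Let $\Delta=|\hat X|^2-|\hat Y|^2$, and let $\psi_V=B(V,w)$ for $V\in\{X,Y\}$. With probability $1-o(1)$,
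$$d_H(x,x')\le2\tau,\quad\langle h,w\rangle\ge\frac{\varepsilon\tau}2,\quad\max_{\gamma\ne\mathrm{id}}|\langle h,\gamma w\rangle|\le\tau^3,\quad|\langle\Delta,\psi_V\rangle|\le\tau^2.\tag{8}$$
The first three follow from bounded differences, using $\mathbb E\langle h,w\rangle\ge\varepsilon\tau$ and $\mathbb E\langle h,\gamma w\rangle=O(1/N)$ for $\gamma\ne\mathrm{id}$. The last concerns a centered linear form in $w$, with variance at most $CN^{-1}\|\Delta\hat V\|_{L^2}^2=O(1/N)$.

Rosenthal's inequality gives $\mathbb E\|\hat w\|_{L^{16}}^{16}\le C\tau^8$. For fixed coefficients with $\sum a_\gamma^2\le C$, it also gives
$$\mathbb E\Big\|\sum_\gamma a_\gamma\gamma w\Big\|_{L^4}^4\le C\tau\big(\tau+\max a_\gamma^2\big),$$
because each $w_l$ enters a given coordinate through exactly one shift and one reflection. We use four families of coefficients, all of which satisfy $\sum a_\gamma^2\le C$ by (5):

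- (a) $\langle X,\gamma X\rangle$ for $\gamma\ne\mathrm{id}$;
- (b) $\langle Y,\gamma X\rangle$ for all $\gamma$;
- (c) those $\langle X,\gamma Y\rangle$ with $\gamma\ne\mathrm{id}$ and modulus at most $\sqrt\tau$;
- (d) $\langle Y,\gamma Y\rangle$ for $\gamma\ne\mathrm{id}$.

By the Markov and Hölder inequalities, there is an event of probability at least $1/2$ on which (8) holds, $\|\psi_V\|_{L^8}\le C\sqrt\tau$, and each of the four families satisfies
$$\Big|\sum_\gamma a_\gamma\langle z,\gamma w\rangle\Big|\le C\|z\|_{L^{4/3}}\,\tau^{1/4}\big(\tau+\max a_\gamma^2\big)^{1/4}\qquad\text{for all }z\in\mathbb R^N.\tag{9}$$
We work on this event and suppose that some $y'$ satisfies (7).

*Step 2: linearization.* The triangle inequality gives $\rho(y,y')\le C\sqrt\tau$. Since $y$ is typical, (4) gives $d_H(y,y')\le C\tau$. So $g=Y'-Y$ and $h$ both have $L^q$ norm at most $C\tau^{1/q}$ for $1\le q\le2$. Consider
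$$\Theta=\Delta+B(X,h)-B(Y,g)=|\widehat{X'}|^2-|\widehat{Y'}|^2-|\hat h|^2+|\hat g|^2.$$
The averages of the entries of $X,Y$ are $o(1)$, and those of $X',Y'$ are $O(\tau)$. Therefore, including the zeroth frequency,
$$\big\||\hat X|-|\hat Y|\big\|_{L^2}\le C\sqrt\tau,\qquad\big\||\widehat{X'}|-|\widehat{Y'}|\big\|_{L^2}\le C\tau.$$
By Hölder's inequality, the first expression for $\Theta$ gives $\|\Theta\|_{L^{4/3}}\le C\sqrt\tau$, and the second gives $\|\Theta\|_{L^1}\le C\tau$. Interpolation yields $\|\Theta\|_{L^{8/7}}\le C\tau^{3/4}$. Pairing with $\psi_V$ and using (6) and (8), we get
$$\Big|\sum_\gamma\langle X,\gamma V\rangle\langle h,\gamma w\rangle-\sum_\gamma\langle Y,\gamma V\rangle\langle g,\gamma w\rangle\Big|\le C\tau^{5/4}.\tag{10}$$

*Step 3: two incompatible bounds on $\kappa$.* Take $V=X$ in (10). By (9) for family (a), the first sum is $\langle X,X\rangle\langle h,w\rangle+O(\tau^{5/4})$. By family (b), the second has modulus at most $C\tau(\tau+\kappa^2)^{1/4}$. Hence
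$$\varepsilon\le C(\tau+\kappa^2)^{1/4}.\tag{11}$$

Now take $V=Y$. At most $C/\tau$ of the coefficients $\langle X,\gamma Y\rangle$ exceed $\sqrt\tau$ in modulus. By (8), those with $\gamma\ne\mathrm{id}$ contribute $O(\tau^2)$. Families (c) and (d) then give
$$\omega\kappa\langle h,w\rangle=\langle Y,Y\rangle\langle g,w\rangle+O(\tau^{5/4}).$$
Each $h_j$ is a nonnegative multiple of $-X_j$, and each $g_j$ is a nonnegative multiple of $-Y_j$. So $\omega g_jh_j\le0$ on $A$, and
$$\omega\langle g,w\rangle\le C\tau\|g\|_{L^1}\le C\tau^2.$$
It follows that $\kappa\varepsilon\le C\tau^{1/4}$. For small $\tau$ this contradicts (11). ∎

### B.2. A walk with jumps

Suppose from now on that Proposition 3.3 fails for some $\varepsilon$. Then there are a sequence $N\to\infty$, densities $p=p_N$ and numbers $\delta_N\to0$ for which the set $\mathcal B$ in that proposition, defined with $\delta_N$, has measure greater than $e^{-\delta_NN}$. All limits are taken along this sequence. Put $\varepsilon_1=\min\{\varepsilon/2,\varepsilon_0\}$.

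**Lemma B.2.** *There are numbers $\delta_N'\to0$ and a random pair $(u,y)$, with both marginals equal to $\mu$, such that $\rho(u,y)\le\delta_N'$ always and $\mathbb P(d(u,y)\ge\varepsilon_1)\ge1/2$.*

*Proof.* Let $\mathcal B'$ consist of the typical signals within $d_H$-distance $(\delta_N+N^{-1/2})^{1/2}$ of $\mathcal B$. By (1), $\mu(\mathcal B')=1-o(1)$. For each $x\in\mathcal B'$, choose a binary $\phi(x)$ with
$$\rho(x,\phi(x))=o(1),\qquad d(x,\phi(x))\ge\varepsilon-o(1).$$
A binary signal $y$ of density $q$ has $\rho(y,0)^2=q(1-q)$. After complementing $\phi(x)$ if necessary, its density is therefore $p+o(1)$. So all points of $\mathcal B'\cup\phi(\mathcal B')$ have the same $\mu$-mass up to a factor $e^{o(N)}$.

We claim that every set $\mathcal U$ with $\mu(\mathcal U)\ge1/2$ contains a pair with $d\ge\varepsilon_1$ and $\rho=o(1)$, uniformly in $\mathcal U$.

Two points of $\mathcal U\cap\mathcal B'$ with the same image under $\phi$ have $\rho=o(1)$. If some such pair has $d\ge\varepsilon_0$, the claim holds. Otherwise (4) shows that all such pairs have $d=o(1)$. Then the fibers of $\phi$ on $\mathcal U\cap\mathcal B'$ have size $e^{o(N)}$, so
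$$\mu(\phi(\mathcal U\cap\mathcal B'))\ge e^{-o(N)}.$$
By (1), there are $x\in\mathcal U\cap\mathcal B'$ and $y\in\mathcal U$ with $d_H(\phi(x),y)=o(1)$. The pair $(x,y)$ proves the claim. Let $\delta_N'$ be the resulting uniform bound on $\rho$.

Consider symmetric nonnegative weights $\pi(x,y)$, supported on pairs with $d\ge\varepsilon_1$ and $\rho\le\delta_N'$, such that $\sum_y\pi(x,y)\le\mu(x)$ for all $x$. Choose $\pi$ of maximal total mass. The set of $x$ with strict inequality contains no such pair, so its measure is below $1/2$. Hence $\pi$ has mass at least $1/2$. Placing the remaining mass on the diagonal gives the required law. ∎

A *jump from $u$* is a sample of $y$ conditional on $u$ in this coupling. Fix a large integer $M$, independent of $N$, and put
$$m=\lfloor N/M\rfloor,\qquad T=Mm,\qquad\tau=1-e^{-1/M}.$$
Start from $x^0\sim\mu$. For $s=0,\dots,T-1$, perform two operations.

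1. Choose $a_s$ uniformly in $\mathbb Z_N$, and redraw that entry of $x^s$ from Bernoulli$(p)$. Call the result $u^s$.
2. If $m$ divides $s+1$, let $x^{s+1}$ be a jump from $u^s$. Otherwise put $x^{s+1}=u^s$.

Every $x^s$ and $u^s$ has law $\mu$. Let $\mathcal H_s$ be the history up to $x^s$, before $a_s$ is chosen. *Block $i$* consists of the times $im\le s<(i+1)m$. Constants $c,C$ do not depend on $M$, but the $o(1)$ terms may.

**Lemma B.3.** *If $M$ is sufficiently large, then for large $N$ there are real random vectors $f_1,\dots,f_{M-1}$, with $f_i$ determined by $\mathcal H_{im}$, such that*

1. *$\|f_i\|_\infty\le C$ and $\mathbb E\|\hat f_i\|_{L^4}^4\le C$;*
2. *$\mathbb E\,\kappa(f_i,f_j)\le N^{-1/4}$ for $i\ne j$;*
3. *$\mathbb E\langle f_i,X^{im}\rangle\ge\varepsilon_0/3$.*

*Proof.* We construct the vectors in order, in the form
$$f_i=X^{im}-\mathbb E[X^{im}\mid\mathcal H_{(i-1)m},W],$$
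where $W$ is determined by $\mathcal H_{im}$. For any such $W$, property 1 follows from the Jensen and Rosenthal inequalities. Moreover,
$$\mathbb E\langle f_i,X^{im}\rangle=\mathbb E\|f_i\|_{L^2}^2\le1.$$

Begin with $W$ constant. If property 2 fails for some $j<i$, append to $W$ a sign and an element $\gamma$ for which $\langle f_i,\pm\gamma f_j\rangle=\kappa(f_i,f_j)$. The vector $v=\pm\gamma f_j$ is measurable for the enlarged conditioning. It satisfies $\mathbb E\|v\|_{L^2}^2\le1$, and $\mathbb E\langle f_i,v\rangle>N^{-1/4}$ for the old $f_i$. By Pythagoras' theorem, the enlargement lowers $\mathbb E\|f_i\|_{L^2}^2$ by at least $N^{-1/2}$.

The procedure therefore stops within $\sqrt N$ rounds. Then property 2 holds, and $W$ takes at most $(4N)^{\sqrt N}=e^{o(N)}$ values.

For property 3, write $x=x^{(i-1)m}$, $u=u^{im-1}$ and $y=x^{im}$. The event
$$E=\{x,y\text{ are typical and }d(u,y)\ge\varepsilon_1\}$$
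has probability at least $1/2-o(1)$. Condition on $\mathcal H_{(i-1)m}$, with $x$ typical. The conditional expectation in the definition of $f_i$ now takes $e^{o(N)}$ values. For each such value $z$, let
$$E_z=E\cap\{\|Y-z\|_{L^2}^2\le\varepsilon_0\}.$$

If $E_z$ has positive conditional probability, fix a value $y^\circ$ that $y$ takes on it. Since $d_H(x,u)\le1/M\le2\tau$, the typical signal $y^\circ$ satisfies
$$d(x,y^\circ)\ge\varepsilon_1/2,\qquad\rho(x,y^\circ)\le2\sqrt\tau.$$
Throughout $E_z$ we have $d_H(y^\circ,y)\le\frac14\|Y^\circ-Y\|_{L^2}^2\le\varepsilon_0$ and $\rho(u,y)\le\tau$. So $u$ belongs to the exceptional set of Lemma B.1 for the pair $(x,y^\circ)$.

The law of $x'$ in that lemma is produced by a Poisson number of single-site updates, of mean $N/M$. This number equals $m$ with probability at least $c/\sqrt N$. Hence $E_z$ has conditional probability at most $C\sqrt Ne^{-\tau^4N}$.

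A union bound over $z$ shows that $\|f_i\|_{L^2}^2>\varepsilon_0$ with probability at least $1/2-o(1)$. This gives property 3. ∎

### B.3. The walk remembers too much

We will find constants $c_3,t_1>0$, depending only on $p_0$, with the following property. For any $t_0\in(0,t_1)$, if $M$ and then $N$ are sufficiently large,
$$I(a_s;x^T\mid\mathcal H_s)\ge\frac{c_3}t,\qquad t=\frac{T-s}N,\tag{12}$$
for all but $CN/\sqrt M+o(N)$ of the times $s$ with $t\in[t_0,t_1]$.

This will finish the proof. Indeed, the chain rule gives
$$N\log2\ge H(x^T)\ge\sum_{s<T}I(a_s;x^T\mid\mathcal H_s)\ge c_3N\Big(\log\frac{t_1}{t_0}-\frac C{t_0\sqrt M}-o(1)\Big).$$
Choosing $t_0$ small and then $M$ large gives a contradiction.

To prove (12), we construct from $\mathcal H_s$ and $x^T$ a short list that often contains $a_s$. We take $t_1\le1/10$, so the relevant times lie in blocks $i\ge1$.

*Step 1: most blocks are quiet.* For any $\gamma_i\in G$, the Gram matrix of the vectors $\gamma_if_i$ has norm at most $C+\sum_{i\ne j}\kappa(f_i,f_j)$. Thus, at every time $r$,
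$$\sum_i\kappa(f_i,X^r)^2\le C+C\sum_{i\ne j}\kappa(f_i,f_j).$$
Put $Q_i=N^{-1}\sum_{r<T}\kappa(f_i,X^r)^2$. Lemma B.3 gives $\sum_i\mathbb EQ_i\le C+o(1)$. Call block $i$ *quiet* if $\mathbb EQ_i\le M^{-1/2}$. All but $C\sqrt M$ blocks are quiet.

Fix a time $s$ in a quiet block $i$, with $t\in[t_0,t_1]$, and write $f=f_i$. Define
$$\Omega=\{\langle f,X^s\rangle\ge\varepsilon_0/8,\ \|\hat f\|_{L^4}\le L\},\qquad\Omega'=\{Q_i\le M^{-1/4},\ \text{every }x^r\text{ is typical}\}.$$
The variable $\langle f,X^{im}\rangle$ is bounded and has mean at least $\varepsilon_0/3$. It differs from $\langle f,X^s\rangle$ by at most $C/M$. Together with the moment bound on $\hat f$, this gives constants $L,c_1$, depending only on $p_0$, such that $\mathbb P(\Omega)\ge c_1$. The event $\Omega$ is determined by $\mathcal H_s$. By Markov's inequality and a union bound over $r$,
$$\mathbb P(\Omega')\ge1-M^{-1/4}-o(1).$$

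*Step 2: a score for each site.* For $b\in\mathbb Z_N$, let
$$R_b(X)=\frac1N\sum_{j\ne l}X_jX_lf_{b+j-l}.$$
This is affine in each coordinate $X_a$, with slope
$$\Gamma_{ba}(X)=\frac1N\sum_{l\ne a}X_l\,(f_{b+a-l}+f_{b-a+l}).$$
Up to $O(1/N)$, the slope is the inner product of $X$ with a reflection of $f$, plus its inner product with a shift of $f$. As $a$ varies, each reflection and each shift occurs once. On $\Omega$, and for typical $x^r$, (5) therefore gives
$$\sum_a\Gamma_{ba}(X^r)^2\le C,\qquad\max_a|\Gamma_{ba}(X^r)|\le2\kappa(f,X^r)+C/N.\tag{13}$$

Put $\alpha=1-2/N$. A redrawn entry has mean zero, so for $r\ge s$,
$$\mathbb E[R_b(U^r)\mid\mathcal H_r]=\alpha R_b(X^r).$$
Define
$$\xi_{b,r}=R_b(U^r)-\alpha R_b(X^r),\qquad\chi_{b,r}=R_b(X^{r+1})-R_b(U^r).$$
The $\xi_{b,r}$ with $r\ge s$ are martingale differences, and $\chi_{b,r}$ vanishes except at the $M$ jumps. The score of the site $b$ is
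$$D_b=R_b(X^T)-\alpha^{T-s}R_b(X^s)=\sum_{r=s}^{T-1}\alpha^{T-1-r}(\xi_{b,r}+\chi_{b,r}).\tag{14}$$
Put $\theta=\varepsilon_0/25$. Let $\mathcal L=\{b:|D_b|\ge2\theta\}$ on $\Omega$, and $\mathcal L=\emptyset$ otherwise. This list is determined by $\mathcal H_s$ and $x^T$.

*Step 3: jumps barely change the scores.* The vector $(R_b(X))_b$ has unitary Fourier transform $S(X)\hat f$, where $S(X)=|\hat X|^2-\langle X,X\rangle$. At a jump, let $\Sigma=S(X^{r+1})-S(U^r)$.

Lemma B.2 gives $\mathbb E\|\Sigma\|_{L^1}=o(1)$, the zeroth frequency contributing $O(1/N)$. Both signals have law $\mu$, so $\mathbb E\|\Sigma\|_{L^8}^8\le C$. Interpolation gives $\mathbb E\|\Sigma\|_{L^4}^4=o(1)$, and hence $\mathbb E\|\Sigma\hat f\|_{L^2}^2=o(1)$. Writing $\chi_b=\sum_{r<T}|\chi_{b,r}|$, we obtain
$$\mathbb E\sum_b\chi_b^2=o(N).\tag{15}$$

We also need a bound at the random site $a_s$. The variables $\chi_b$ are the same for all times in block $i$. Let $n_b$ count the updates of the site $b$ in that block. Then $\mathbb E\sum n_b^2\le2m$, so Cauchy–Schwarz gives
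$$\sum_{s\text{ in block }i}\mathbb E\chi_{a_s}=\mathbb E\sum_bn_b\chi_b=o(N).$$
After discarding $o(N)$ times, we may assume that
$$\mathbb E\chi_{a_s}=o(1).\tag{16}$$

*Step 4: updates act as sub-Gaussian noise.* We have $\xi_{b,r}=J_{b,r}-\mathbb E[J_{b,r}\mid\mathcal H_r]$, where
$$J_{b,r}=(U^r_{a_r}-X^r_{a_r})\,\Gamma_{ba_r}(X^r).$$
Whenever (13) holds,
$$\mathbb E[J_{b,r}^2\mid\mathcal H_r]\le C/N,\qquad|J_{b,r}|\le C\kappa(f,X^r)+C/N\le C.\tag{17}$$
Let $|\lambda|\le1/t_0$. The inequality $e^z-1-z\le z^2(1+z^2e^{|z|})$ then gives
$$\log\mathbb E[e^{\lambda\xi_{b,r}}\mid\mathcal H_r]\le\frac{C\lambda^2}N\Big(1+K\big(\kappa(f,X^r)^2+N^{-2}\big)\Big),$$
where $K$ depends only on $t_0$ and $p_0$. Take $M$ so large that $KM^{-1/4}\le t_0$. On $\Omega\cap\Omega'$, these bounds sum over $s\le r<T$ to at most $C_1\lambda^2t$. Here $C_1\ge1$ depends only on $p_0$.

With $\lambda_r=\lambda\alpha^{T-1-r}$, the product
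$$\prod_{r=s}^{T-1}\frac{e^{\lambda_r\xi_{b,r}}}{\mathbb E[e^{\lambda_r\xi_{b,r}}\mid\mathcal H_r]}$$
has mean one. Apply Markov's inequality to it with $\lambda=\pm\theta/(2C_1t)$. For each fixed $b$, this gives
$$\mathbb P\Big(\Omega\cap\Omega'\cap\Big\{\Big|\sum_{r=s}^{T-1}\alpha^{T-1-r}\xi_{b,r}\Big|\ge\theta\Big\}\Big)\le2e^{-c_2/t},\qquad c_2=\frac{\theta^2}{4C_1}.\tag{18}$$
The same argument applies to $b=a_s$ when the sum starts at $r=s+1$, because $a_s$ is determined by $\mathcal H_{s+1}$.

Averaging over $b$ and using (14), (15) and (18), we find that the list is short:
$$\frac{\mathbb E|\mathcal L|}N\le2e^{-c_2/t}+M^{-1/4}+o(1)\le3e^{-c_2/t},\tag{19}$$
provided that $M$ is large in terms of $t_0$.

*Step 5: the updated site stands out.* On the diagonal,
$$\Gamma_{aa}(X^s)=\langle f,X^s\rangle+\frac1N\sum_lX^s_lf_{2a-l}+O(1/N).$$
Suppose that $\Omega$ holds and $x^s$ is typical. The map $a\mapsto2a$ is at most two-to-one, so by (5) the second term has mean square $O(1/N)$ over uniform $a$. By (17), $|\xi_{b,s}-J_{b,s}|\le CN^{-1/2}$ for every $b$.

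Given $\mathcal H_s$ and $a_s$, the update flips the bit with probability at least $p_0$. It then changes the standardized entry by at least $2$. Thus, with probability at least $c_1p_0-o(1)$, the event $\Omega$ holds and
$$|\xi_{a_s,s}|\ge\varepsilon_0/4-o(1)\ge5\theta.$$
Since $t\le1/10$, we have $\alpha^{T-1-s}\ge4/5$. So this term has modulus at least $4\theta$ in the sum (14) for $D_{a_s}$. The later updates and the jumps each contribute less than $\theta$, outside the events controlled by (18) and (16). Therefore
$$\mathbb P(a_s\in\mathcal L)\ge c_1p_0-2e^{-c_2/t}-M^{-1/4}-o(1)\ge\frac{c_1p_0}2,\tag{20}$$
if $t_1$ is small in terms of $p_0$ and $M$ is large.

Finally, $a_s$ is uniform and independent of $\mathcal H_s$. Apply (2) with $W=(\mathcal H_s,x^T)$ and use (19) and (20):
$$I(a_s;x^T\mid\mathcal H_s)\ge\frac{c_1p_0}2\Big(\frac{c_2}t-\log3\Big)-\log2.$$
After decreasing $t_1$, again only in terms of $p_0$, this is (12) with $c_3=c_1c_2p_0/4$. Proposition 3.3 follows. ∎

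## Appendix C. Proof of Theorem 4.1 to Theorem 4.5

*Proof of Theorem 4.1.* Let $\Delta=N^{-1}\||\mathcal Fx|-|\mathcal Fy|\|_2$, so that $\Delta\le2$. The zeroth frequency and Parseval's identity give
$$\Big|\sum y_j-\sum x_j\Big|\le N\Delta,\qquad\Big|\sum y_j^2-\sum x_j^2\Big|\le2N\Delta.$$
Since $x$ is binary, $\sum y_j(1-y_j)\le3N\Delta$. Also $|y_j-y_j^\sharp|\le\min\{1/2,\,2y_j(1-y_j)\}$. Hence $\|y-y^\sharp\|_1\le6N\Delta$ and $\rho(y,y^\sharp)^2\le3\Delta$. By (3),
$$c_*d(x,y^\sharp)\le\rho(x,y^\sharp)^2\le2\Delta^2+6\Delta\le10\Delta.\qquad∎$$

*Proof of Corollary 4.2.* Take $p=k/N$. The event $\|x\|_0=k$ has probability at least $1/(N+1)$, and conditioning on it gives the uniform law on signals with $k$ ones. The factor $N+1$ is absorbed into the constants of Theorem 3.1. For stable $x$, Theorem 4.1 gives $y\in[x]$. The zeroth magnitude excludes complementation unless $k=N/2$. ∎

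*Proof of Corollary 4.3.* Each $\gamma\ne\mathrm{id}$ fixes at most $2^{N/2+1}$ signals. So $G$ has $(1+o(1))2^N/(2N)$ orbits, which gives the upper bound. Conversely, $(1-o(1))2^N$ signals are stable and have $\|x\|_0\ne N/2$. Each of them shares its magnitudes with at most $2N$ signals, itself included. ∎

*Proof of Proposition 4.4.* Let $N=m^2$, and let $s_r$ count the ones of $x$ at indices congruent to $r$ modulo $m$. Consider the event
$$s_1=m,\qquad s_{-1}=0,\qquad s_r=s_{-r}\quad(r\ne\pm1).$$
Two independent copies of a variable with $m+1$ values agree with probability at least $1/(m+1)$. So this event has probability at least $p_0^{2m}(m+1)^{-m/2}$.

On it, let $y$ be obtained by flipping all bits in the classes $\pm1$. The difference $y-x$ has period $m$, so $\mathcal Fy=\mathcal Fx$ at frequencies not divisible by $m$. At the other frequencies the transform depends only on the counts. The counts of $y$ are $(s_{-r})$, so there $\mathcal Fy=\overline{\mathcal Fx}$.

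If $y\in[x]$, then $x$ is within $d_H$-distance $2/m$ of its image under one of the $4N-1$ non-identity symmetries. For each of these the expected distance is at least $2p(1-p)-o(1)$. By bounded differences, this possibility has probability at most $CNe^{-cN}$, which is negligible. ∎

*Proof of Theorem 4.5.* Identities (5) and (6) hold on every finite abelian group. The only further property of $\mathbb Z_N$ that we used is that an equation $2a=b$ has at most two solutions. It bounds the excluded frequencies in Appendix A, the number of fixed points of a reflection, and the multiplicity in Step 5 of Section B.3. On a $D$-dimensional grid there are at most $2^D$ solutions, which changes only the constants. ∎

## Appendix D. Proof of Corollaries 5.1 and 5.2

*Proof of Corollary 5.1.* The signal $x$ is feasible and has residual $\|\eta\|_2$. Hence $\||\mathcal Fx^*|-|\mathcal Fx|\|_2\le2\|\eta\|_2$, and Theorem 4.1 applies. ∎

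*Proof of Corollary 5.2.* Let $P_y$ be the density of the observations when the signal is $y$. In both models, direct computation gives
$$\mathbb P_x(P_y\ge P_x)\le\int\sqrt{P_xP_y}=\exp\big(-\lambda N\rho(x,y)^2/2\big).$$
If $d(x,y)=k/N$, this is at most $e^{-2c'\lambda k}$ by (3). The likelihood is constant on each class $[y]$, and at most $\binom Nk$ classes lie at this distance. With $K=\lceil Ne^{1-c'\lambda}\rceil$, the probability that some maximizer has $Nd(x,x^*)\ge K$ is therefore at most
$$\sum_{k\ge K}\Big(\frac{eN}k\Big)^ke^{-2c'\lambda k}\le\sum_{k\ge K}e^{-c'\lambda k}\le2e^{-c'\lambda K}.\qquad∎$$
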